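\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\numberwithin{equation}{section}

\title{Near-Optimal Density Estimation from Markov Chains\\ without Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov Chain Density Estimator extends the stationary weights of a random walk on the data to a function, normalizes it, and tunes it by its likelihood on the same data. We prove that with the spatial interpolation originally proposed this procedure is inconsistent, in every dimension and for every continuous positive density on a convex body. We then show that extending along the level sets of kernel estimates makes this likelihood reliable for every distribution. The resulting estimator, a continuous version of the Good--Turing rule, combines $M$ chains with arbitrary kernels by solving one convex problem. In Kullback--Leibler loss it matches the best product of transformed kernel estimates computed on all $N$ points. For transformations of bounded total norm the regret is of order $\sqrt{(\log M+\log^3N)/N}$, whatever the dimension, the density and the bandwidths. For $M\ge N$ no estimator improves on this worst-case rate by more than a logarithmic factor.
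\end{abstract}

\section{Introduction}

Many methods of data analysis start from an estimate of the probability density. Kernel Density Estimation (KDE) is a common choice \cite{scott}, but it leaves several decisions to the user. One has to select a metric and a bandwidth, decide what to do where the data are sparse, and in high dimension decide which variables to smooth jointly. Ideally the data would settle all of this by maximum likelihood. The obstacle is that a kernel estimate looks too good at the points from which it was built.

The usual theoretical remedy is to split the sample. This gives oracle inequalities for likelihood cross-validation \cite{vdl} and for aggregation \cite{yang,rigollet,butucea}, in which the benchmark is trained on part of the data only. Comparisons with the full-sample benchmark are known for least-squares cross-validation of linear estimators \cite{stone,celisse} and, asymptotically and under tail conditions, for the likelihood choice of one bandwidth \cite{hall}. On a discrete alphabet much more is true. Refinements of the Good--Turing rule \cite{good} do almost as well as the best function of the counts, for every distribution \cite{orlitsky,han}.

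De Simone and Morandini \cite{mcde} suggested another route. Their Markov Chain Density Estimator (MCDE) takes the stationary weights of a walk on the sample, extends them to the surrounding space, normalizes the result, and maximizes its likelihood on the sample itself. They argue for consistency at deterministic bandwidths, and report gains over KDE for large samples and higher dimensions. Their construction raises a general question. If we are free to choose how the weights become a density, can the likelihood of the same sample find the best choice?

We show that the answer depends on the extension. For spatial interpolation it is negative, because the normalization gives back to each point the contribution that the chain had removed (Theorem~\ref{th:neg}). For extension along the level sets of kernel estimates it is positive, with no assumption on the distribution or the kernels (Theorem~\ref{th:main}). The same sample can then select among exponentially many chains, learn a nonlinear transformation for each, and multiply the results. The oracle inequality has leading constant one, its benchmark uses the whole sample, and its remainder is minimax optimal for large families of chains (Theorem~\ref{th:lower}). We know of no earlier result of this kind for continuous data.

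The proof requires uniform control of leave-one-out averages over an infinite-dimensional class. The distribution-free bounds of Refs.~\cite{maurer,cdh,feldman} concern the mean square error of a single average. The exponential bounds of Refs.~\cite{dw,bousquet,avelin} depend on the dimension, on uniform stability, or on a logarithmic Sobolev inequality, and the logarithm of a kernel estimate is not uniformly stable. We use instead a second Markov chain, which deletes sample points one at a time.

Section~\ref{sec:algo} describes the estimator and states the three theorems. Section~\ref{sec:appl} applies them to heavy tails and high dimensions, and section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{Algorithm for Density Estimation}\label{sec:algo}

\subsection{Construction of the Markov chains}

Let $(\Omega,\nu)$ be a probability space, for instance a region of $\mathbb R^D$ with normalized Lebesgue measure. The sample $\mathcal S=\{x_i\}_{i=1}^N$, $N\ge3$, consists of independent points with law $\mu$, which has an unknown density $f$ with respect to $\nu$. We measure errors by $\KL(f\|q)=\int f\log(f/q)\,d\nu$.

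By a kernel we mean any measurable function $W:\Omega\times\Omega\to[0,\infty)$. Consider the chain that jumps from $x_i$ to $x_j$, $j\ne i$, with probability proportional to $W(x_i,x_j)$. In the language of Ref.~\cite{mcde} it has movement bias $b=1$. Define
\begin{equation}\label{eq:pi}
\pi_i=\frac1N\sum_{j\ne i}W(x_i,x_j),\qquad S(x)=\frac1N\sum_{j=1}^NW(x,x_j).
\end{equation}
For symmetric $W$ the weights $\pi_i$ are stationary, by detailed balance. The function $S$ is the corresponding KDE, up to a constant. It is also the weight that a new point $x$ would receive on joining the chain. Our results use only the formulas \eqref{eq:pi}, so we do not require symmetry.

\subsection{Connection with the original estimator}\label{sec:orig}

In this subsection densities are taken with respect to Lebesgue measure. Let $K$ be the standard Gaussian density on $\mathbb R^D$ and $W(x,y)=h^{-D}K((x-y)/h)$. MCDE interpolates the values $\pi_i$ by a function $q_h$. We consider both interpolants used in Ref.~\cite{mcde}: the linear one on the Delaunay triangulation, set to zero outside the convex hull, and the nearest-neighbor one, restricted to the support of $f$. We take the metric as fixed and the integral $Z_h=\int q_h$ as exact. The algorithm returns
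\begin{equation}\label{eq:mcde}
\hat f_{\rm MCDE}=\frac{q_{h^*}}{Z_{h^*}},\qquad
h^*\in\arg\min_h\Big\{-\frac1N\sum_{i=1}^N\log\frac{q_h(x_i)}{Z_h}\Big\}.
\end{equation}
Its accuracy is assessed there by $\mathrm{EMSE}=N^{-1}\sum_i[\hat f_{\rm MCDE}(x_i)-f(x_i)]^2$.

\begin{theorem}\label{th:neg}
Let $D\ge1$, and let $f$ be continuous and strictly positive on a convex body $\Omega\subset\mathbb R^D$ and zero elsewhere. There is $\tau_0$ with the following property. If the range searched in \eqref{eq:mcde} contains $(\tau/N)^{1/D}$ for some fixed $\tau\ge\tau_0$, in particular if it is unrestricted, then for both interpolants
\[
\liminf_{N\to\infty}\E[\mathrm{EMSE}]>0 .
\]
\end{theorem}

The mechanism is simple. Forcing the chain to move lowers every weight by $K(0)/\tau$, where $\tau=Nh^D$. Interpolation spreads this reduction over all of $\Omega$, so $Z_h$ drops by about $K(0)|\Omega|/\tau$. Dividing by $Z_h$ then raises the likelihood by more than the noise in the weights lowers it. An undersmoothed estimate thus scores better than $f$ itself, as happens in model selection below the minimal penalty \cite{birge}. The proof is in appendix~\ref{app:neg}. The theorem concerns the data-driven bandwidth, and does not contradict the analysis of deterministic bandwidths in Ref.~\cite{mcde}.

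\subsection{Density estimate}

We keep the three steps of MCDE, but treat a new point like the sample points of the same \emph{weight}, wherever they lie. We also allow many chains at once. Fix kernels $W_1,\dots,W_M$, with weights $\pi_i^{(a)}$ and estimates $S_a$ given by \eqref{eq:pi}.

\begin{enumerate}
\item Domain extension.

Fix an integer $R\ge2$. A \emph{transformation} is a Lipschitz function $\phi$ that is constant on $[-\infty,-R]$ and on $[R,\infty)$. The value of $R$ enters our bounds only through its logarithm. For a list $\bphi=(\phi_1,\dots,\phi_M)$ put
\begin{equation}
\|\bphi\|=\sum_{a=1}^M\|\phi_a\|,\qquad \|\phi\|=\int|\phi'|+\operatorname{ess\,sup}|\phi'| .
\end{equation}
We give the sample point $x_i$ the value $\exp\sum_a\phi_a(\log\pi_i^{(a)})$, and a new point $x$ the value $\exp\sum_a\phi_a(\log S_a(x))$.

\item Normalization.

The candidate density is
\begin{equation}\label{eq:q}
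q_{\bphi}(x)=\frac1{Z(\bphi)}\exp\sum_{a=1}^M\phi_a(\log S_a(x)),
\end{equation}
where $Z(\bphi)$ makes $\int q_{\bphi}\,d\nu=1$.

\item Optimization.

The negative log-likelihood of the normalized values at the sample points is
\begin{equation}\label{eq:loss}
\Loss(\bphi)=-\frac1N\sum_{i=1}^N\sum_{a=1}^M\phi_a(\log\pi_i^{(a)})+\log Z(\bphi).
\end{equation}
For a confidence parameter $\delta\in(0,1)$ and an absolute constant $C_0$, set
\begin{equation}\label{eq:lambda}
\lambda=C_0\sqrt{\frac{\log(M/\delta)+\log^2N\,\log(NR)}{N}} .
\end{equation}
We minimize $\Loss(\bphi)+\lambda\|\bphi\|$ over $\|\bphi\|\le N$.
\end{enumerate}

The problem is convex, and adding constants to the $\phi_a$ changes nothing. A minimizer exists by the Arzel\`a--Ascoli theorem, which is the only purpose of the constraint. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\SetKwInOut{Input}{Inputs}\SetKwInOut{Output}{Output}
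\Input{sample $\mathcal S$, kernels $W_1,\dots,W_M$, reference measure $\nu$}
\Output{density estimate $\hat f$}
\For{$a=1,\dots,M$}{$\pi^{(a)},\,S_a\leftarrow$ eq.~\eqref{eq:pi}\;}
$\hat{\bphi}\leftarrow\arg\min\{\Loss(\bphi)+\lambda\|\bphi\|:\|\bphi\|\le N\}$\;
$\hat f\leftarrow q_{\hat{\bphi}}$\;
\caption{Markov chain density estimation with level-set extension.}\label{alg}
\end{algorithm}

Two limiting cases are familiar. With one normalized kernel and $\phi(t)=t$, eq.~\eqref{eq:loss} is the criterion of likelihood cross-validation. Suppose instead that $W$ indicates whether two points share a cell of a partition, and that $\phi$ is unrestricted. If $N_k$ cells contain $k$ points, the likelihood equations give these cells total mass $(k+1)N_{k+1}/N$. This is the Good--Turing rule, whose derivation by leaving one out is classical \cite{nadas}.

\subsection{Theoretical performance}

Our main result says that the loss \eqref{eq:loss} tracks the loss on new data for all candidates at once.

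\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ such that the following holds for every $(\Omega,\nu)$, every density $f$ and all kernels $W_1,\dots,W_M$. With probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
\Big|\Loss(\bphi)+\int f\log q_{\bphi}\,d\nu\Big|\le\lambda\|\bphi\|\qquad\text{for all }\bphi,
\end{equation}
and the output of algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:oracle}
\KL(f\|\hat f)\le\inf_{\|\bphi\|\le N}\big\{\KL(f\|q_{\bphi})+2\lambda\|\bphi\|\big\}.
\end{equation}
If $\Omega\subset\mathbb R^D$ and $\Lambda\ge1$, then \eqref{eq:uniform} also holds simultaneously for all finite lists of Gaussian kernels $\exp(-(x-y)^TP(x-y))$, with $P$ symmetric and with eigenvalues in $[1/\Lambda,\Lambda]$, provided $\log M$ is replaced by $D^2\log(\Lambda NR)$.
\end{theorem}

The competitor in \eqref{eq:oracle} may be chosen knowing both $f$ and the sample, and its kernel estimates use all $N$ points. There is no lower bound on the bandwidths. By the last statement, \eqref{eq:oracle} remains valid for a list of Gaussian kernels chosen after looking at the data, for example by the whitening step of Ref.~\cite{mcde}. Some measure of the size of $\bphi$ is unavoidable: for $W(x,y)=e^{x+y}$ on $[0,1]$, every density is a function of $S$.

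To discuss optimality, define the regret of an estimator $\tilde f$ at budget $A$ by
\[
\mathrm{Reg}_A(\tilde f)=\sup_{\|\bphi\|\le A}\int f\log(q_{\bphi}/\tilde f)\,d\nu .
\]
When the divergences are finite, this is the excess of $\KL(f\|\tilde f)$ over the best $\KL(f\|q_{\bphi})$. Consider the minimizer of the unpenalized loss over $\|\bphi\|\le A$, which does not involve $C_0$. Its regret is at most $2\lambda A$ on the event \eqref{eq:uniform}. It is always at most $2A$, because $|\log q_{\bphi}|\le\|\bphi\|$. Taking $\delta=1/N$ and $R\le N$ gives
\begin{equation}\label{eq:regret}
\E\,\mathrm{Reg}_A\le CA\sqrt{\frac{\log M+\log^3N}{N}} .
\end{equation}

\begin{theorem}\label{th:lower}
Let $64\le N\le M\le e^N$. There are $M$ positive symmetric kernels on $[0,1]$ such that every density estimator $\tilde f$, of any form, satisfies for some $f$
\[
\E\,\mathrm{Reg}_6(\tilde f)\ge\frac1{72}\sqrt{\frac{\log M}{N}} .
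\]
\end{theorem}

In the worst case over kernels, the rate \eqref{eq:regret} is therefore optimal up to a constant for $\log^3N\le\log M\le N$, and up to a factor $\log N$ in the whole range of Theorem~\ref{th:lower}. The same rate $\sqrt{\log M/N}$ governs the combination of $M$ functions fixed in advance \cite{tsybakov,dudik}, and the penalized form of \eqref{eq:oracle} is modeled on Ref.~\cite{dudik}. Building the functions from the data used to combine them costs only the term $\log^3N$.

\section{Application to Heavy Tails and High Dimensions}\label{sec:appl}

Each consequence below follows by inserting one competitor into \eqref{eq:oracle}; the details are in appendix~\ref{app:cor}. Throughout we take $R=N$ and $\delta=N^{-2}$. Families of kernels on the same space can be merged at a logarithmic cost, so the user need not know which situation applies.

\subsection{Comparison with Kernel Density Estimation}

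\begin{corollary}\label{cor:kde}
Let $f\le B$. With probability at least $1-N^{-2}$,
\[
\KL(f\|\hat f)\le\KL(f\|\Phi(S_a))+2\lambda\,(L+\log NB)+1/N
\]
for all $a$, all $L\le N-\log NB$, and all nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ such that $\int\Phi(S_a)\,d\nu\le1$, $\Phi(e^{-N})\le1/N$, $\Phi(e^N)\ge B$, and $\Phi(\rho s)\le\rho^L\Phi(s)$ for $\rho\ge1$.
\end{corollary}

Linear $\Phi$ gives KDE. Up to a dimension-free remainder, $\hat f$ is thus never worse than the best KDE of the family on the sample at hand. It also matches the best power of a KDE, and the best regular monotone correction of its peaks and tails.

\subsection{Heavy tails}

Likelihood cross-validation of KDE can be inconsistent even for exponential tails, since a few isolated points dictate the bandwidth \cite{schuster,hall}. Our estimator does not have this defect. Take $\Omega=\mathbb R^D$, and let $\nu$ have a positive Lebesgue density $g$. For any probability density $K$, use the kernels $h^{-D}K((x-y)/h)/g(x)$ with $h=2^{-j}$, $0\le j\le N$.

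\begin{corollary}\label{cor:tails}
If $\int f\log f\,d\nu<\infty$, then $\KL(f\|\hat f)\to0$ almost surely.
\end{corollary}

This is the condition under which Barron, Gy\"orfi and van der Meulen obtained consistency of a modified histogram \cite{barron}. For Cauchy $g$ it covers every bounded Lebesgue density with a finite logarithmic moment.

\subsection{High dimensions}

A Markov chain needs nonnegative weights. With a nonnegative kernel, the classical rate $N^{-4/(4+D)}$ of KDE does not improve with further smoothness \cite{scott}. Several chains together are not limited in this way. Let $\Omega$ be the unit torus in dimension $D$, and use the wrapped Gaussian kernels with variances $2^{-j}$, $0\le j\le N$.

\begin{corollary}\label{cor:smooth}
If $f$ is strictly positive and H\"older of order $s>0$, then
\[
\KL(f\|\hat f)=O_{\Prob}\big(N^{-2s/(2s+D)}+N^{-1/2}\log^{3/2}N\big).
\]
\end{corollary}

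For $s<D/2$ this is the minimax rate \cite{yb}, reached without knowing $s$. For $D\ge5$ and $s>2$ it improves on the rate of KDE by a power of $N$. This establishes, for the modified estimator, the kind of gain that Ref.~\cite{mcde} sought at large $N$ and $D$. The competitor is the geometric extrapolation of Terrell and Scott \cite{terrell}.

The dimension disappears from the exponent when the variables interact sparsely. Let $\Omega=[0,1]^D$ with $D\ge2$. For each set $J$ of one or two coordinates and each $m\le N$, divide the axes into $m$ equal bins. Let $W(x,y)=m^{|J|}$ if $x$ and $y$ share a bin in every coordinate of $J$, and $W(x,y)=0$ otherwise.

\begin{corollary}\label{cor:tree}
Let $f$ be Markov with respect to an unknown tree on the coordinates, with edge marginals that are $B$-Lipschitz and take values in $[1/B,B]$. If $N\ge2D(1+2\log B)$, then with probability at least $1-2N^{-2}$
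\[
\KL(f\|\hat f)\le C_B\,D^2\sqrt{\log^3(DN)/N}.
\]
\end{corollary}

Specialized methods are known for each of these classes, such as higher-order kernels and forest density estimation \cite{liu}. Here the rates come from a single likelihood, with no held-out data and no search over trees.

\section{Conclusions and outlook}\label{sec:concl}

The stationary weights of Markov chains on a sample carry enough information to choose a density estimate, as well as to build it. Spatial interpolation misuses this information and leads to inconsistency. Extension along level sets makes the in-sample likelihood accurate for all distributions and all nonnegative kernels, with optimal regret for large families.

Our lower bound does not cover small families. For one kernel we obtain a regret of order $N^{-1/2}$ up to logarithms, whereas $N^{-2/3}$ is attainable on discrete alphabets \cite{han}. We do not know the best exponent for a general kernel. We have also not optimized $C_0$, nor studied the cost of evaluating $Z(\bphi)$, which requires numerical integration as in Ref.~\cite{mcde}. Numerical tests, in particular on outlier detection, are a natural next step.

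\appendix

\section{Error analysis}\label{app:error}

In this appendix $C$ denotes absolute constants.

\subsection{A chain of deletions}

\begin{lemma}\label{lem}
Let $u(x;T)\in[1,2]$ be a measurable function of a point $x$ and a finite multiset $T$. Suppose that for some $\kappa\ge1$ and all $x,T$,
\begin{equation}\label{eq:selfbound}
\sum_{y\in T}|u(x;T)-u(x;T\setminus y)|\le\kappa .
\end{equation}
Put $\hat u=N^{-1}\sum_iu(x_i;\mathcal S\setminus x_i)$ and $\bar u=\int u(x;\mathcal S)\,d\mu(x)$. Then for every $p\ge1$,
\[
\Prob\big(|\hat u-\bar u|>82\sqrt{\kappa p/N}\big)\le2e^{-p}.
\]
\end{lemma}

Comparing a leave-one-out average with held-out blocks goes back to Ref.~\cite{dw}, and the average of a sequential likelihood over orderings appears in Ref.~\cite{fong}. In the proof below the held-out points are drawn with probabilities proportional to $u$.

\begin{proof}
Since $|\hat u-\bar u|\le1$, we may assume $\kappa p\le N/64$. Then $m=\lceil\sqrt{pN/\kappa}\,\rceil$ satisfies $m\le2\sqrt{pN/\kappa}\le N/4$. For an index set $I$ write $x_I=\{x_i:i\in I\}$ and
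\[
\alpha(I)=\frac1{|I|}\sum_{i\in I}u(x_i;x_{I\setminus i}),\qquad
\beta(I)=\int u(x;x_I)\,d\mu(x).
\]
Both lie in $[1,2]$. Given the sample, run the following chain from $I_0=\{1,\dots,N\}$. At state $I_r$ choose $i_r=i\in I_r$ with probability
\begin{equation}\label{eq:delete}
\frac{u(x_i;x_{I_r\setminus i})}{|I_r|\,\alpha(I_r)},
\end{equation}
and move to $I_{r+1}=I_r\setminus i_r$. Define $\Pi=\prod_{r=0}^{m-1}\alpha(I_r)/\beta(I_{r+1})$. The factors $\alpha(I_r)$ cancel against \eqref{eq:delete}, so
\[
\E[\Pi\mid\mathcal S]=\frac{(N-m)!}{N!}\sum_{i_0,\dots,i_{m-1}\ \text{distinct}}\ \prod_{r=0}^{m-1}\frac{u(x_{i_r};x_{I_{r+1}})}{\beta(I_{r+1})}.
\]
Each product has mean one, as we see by integrating over $x_{i_0}$, then over $x_{i_1}$, and so on. Hence $\E\Pi=1$. Jensen's and Markov's inequalities give
\begin{equation}\label{eq:markov}
\Prob\big(\E[\log\Pi\mid\mathcal S]>p\big)\le e^{-p}.
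\end{equation}

Next we check that $\alpha$ and $\beta$ move slowly along the chain. Let $|I|=n\ge2$. By \eqref{eq:selfbound}, $\sum_{j\in I}|\beta(I)-\beta(I\setminus j)|\le\kappa$. Moreover,
\[
(n-1)\big(\alpha(I)-\alpha(I\setminus j)\big)
=u(x_j;x_{I\setminus j})-\alpha(I)+\sum_{i\in I\setminus j}\big[u(x_i;x_{I\setminus i})-u(x_i;x_{I\setminus\{i,j\}})\big].
\]
Summing absolute values over $j$, and using \eqref{eq:selfbound} for each $i$, we get
\[
\sum_{j\in I}|\alpha(I)-\alpha(I\setminus j)|\le\frac{n(1+\kappa)}{n-1}\le4\kappa .
\]
During the first $m$ steps the probabilities \eqref{eq:delete} are at most $4/N$. The logarithm is $1$-Lipschitz on $[1,2]$. The expected absolute change in one step is therefore at most $16\kappa/N$ for $\log\alpha$ and $4\kappa/N$ for $\log\beta$. It follows that
\[
\E[\log\Pi\mid\mathcal S]\ge m\Big(\log\frac{\hat u}{\bar u}-\frac{20\kappa m}{N}\Big).
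\]
If $\hat u\ge\bar u$, then $\log(\hat u/\bar u)\ge(\hat u-\bar u)/2$. By \eqref{eq:markov}, outside an event of probability $e^{-p}$,
\[
\hat u-\bar u\le\frac{40\kappa m}{N}+\frac{2p}{m}\le82\sqrt{\kappa p/N}.
\]
The other tail follows by applying this to $3-u$.
\end{proof}

\subsection{Uniformity over transformations}

We now prove Theorem~\ref{th:main}. For a transformation $\psi$ let
\[
G_a(\psi)=\frac1N\sum_{i=1}^N\psi(\log\pi_i^{(a)})-\int\psi(\log S_a)\,d\mu .
\]
This functional is linear and vanishes on constants. The quantity inside the absolute value in \eqref{eq:uniform} equals $-\sum_aG_a(\phi_a)$, since $\log Z(\bphi)$ cancels.

\paragraph{One function.}
Let $\psi$ be $1$-Lipschitz with $|\psi|\le\eta$. Set
\[
u(x;T)=\frac32+\frac1{2\eta}\,\psi\Big(\log\frac1N\sum_{y\in T}W_a(x,y)\Big).
\]
If the sum vanishes, so does every term in \eqref{eq:selfbound}. Otherwise let $w_y$ be the share of $y$ in the sum. At most one point has $w_y>1/2$, and it contributes at most $1$ to \eqref{eq:selfbound}. Every other point contributes at most $-\log(1-w_y)/(2\eta)\le w_y/\eta$. Lemma~\ref{lem} applies with $\kappa=1+1/\eta$ and yields
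\begin{equation}\label{eq:one}
\Prob\Big(|G_a(\psi)|>164\sqrt{\eta(1+\eta)p/N}\Big)\le2e^{-p}.
\end{equation}
The factor $\sqrt\eta$ is essential, since it will offset an entropy of order $1/\eta$ at every scale.

\paragraph{Chaining.}
Let $\mathcal M$ be the set of nondecreasing $1$-Lipschitz transformations with values in $[0,1]$ and $\phi(-R)=0$. For $\phi\in\mathcal M$ and $j\ge0$, take the grid of step $2^{-j}$ on $[-R,R]$. At each node round $\phi$ down to a multiple of $2^{-j}$, and interpolate linearly. Call the result $\phi^{[j]}$.

On each grid interval $\phi^{[j]}$ rises by $0$ or $2^{-j}$, and it rises on at most $2^j$ intervals. So $\phi^{[j]}\in\mathcal M$, and there are at most $(2^{j+1}R+1)^{2^j}$ such functions. Also $|\phi-\phi^{[j]}|\le2\cdot2^{-j}$, and $\phi^{[j]}$ determines $\phi^{[j-1]}$. With $\phi^{[-1]}=0$, the increment $\phi^{[j]}-\phi^{[j-1]}$ is bounded by $6\cdot2^{-j}$. It is $1$-Lipschitz, because both derivatives lie in $[0,1]$.

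Let $J=\lceil\log_2\sqrt N\rceil$ and $\ell=\log(5NR)$. At a level $j\le J$ there are at most $\exp(2^j\ell)$ increments. Apply \eqref{eq:one} to each of them and to each kernel, with
\[
p_j=\log(4M/\delta)+j+2^j\ell .
\]
The total failure probability is at most $\sum_{j\ge0}\delta e^{-j}/2\le\delta$. On the complementary event, for all $a$ and all $\phi\in\mathcal M$,
\begin{equation}\label{eq:chain}
|G_a(\phi)|\le4\cdot2^{-J}+C\sum_{j=0}^J\sqrt{\frac{2^{-j}p_j}{N}}
\le C\,\frac{\sqrt{\log(4M/\delta)}+(J+1)\sqrt\ell}{\sqrt N}.
\end{equation}
Up to a constant, a transformation with $\|\phi\|\le1$ is the difference of two members of $\mathcal M$, namely the integrals of the positive and negative parts of $\phi'$. By homogeneity, \eqref{eq:chain} gives $|G_a(\phi)|\le\lambda\|\phi\|$ for all $a$ and $\phi$, if $C_0$ is large enough. Summing over $a$ proves \eqref{eq:uniform}.

\paragraph{The oracle inequality.}
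Write $\mathcal R(\bphi)=-\int f\log q_{\bphi}\,d\nu$. On the event \eqref{eq:uniform}, for every $\|\bphi\|\le N$,
\[
\mathcal R(\hat{\bphi})\le\Loss(\hat{\bphi})+\lambda\|\hat{\bphi}\|
\le\Loss(\bphi)+\lambda\|\bphi\|\le\mathcal R(\bphi)+2\lambda\|\bphi\| .
\]
Adding $\int f\log f\,d\nu$ gives \eqref{eq:oracle}.

\paragraph{All bandwidth matrices.}
Put $\epsilon=1/(NR)$. The positive semidefinite matrices of operator norm at most $\Lambda$ have an $\epsilon/(4\Lambda)$-net with at most $(C\Lambda^2/\epsilon)^{D^2}$ elements. Given $P$, take a net point $P_0$ within this distance of $(1-\epsilon/4)P$. Then $(1-\epsilon/2)P\preceq P_0\preceq P$, and so $P_0\preceq P\preceq(1+\epsilon)P_0$. By Jensen's inequality,
\[
S_{P_0}^{1+\epsilon}\le S_P\le S_{P_0}\le1,
\]
and the same holds for the weights $\pi_i$. Let $\|\phi\|\le1$. Where $\log S_{P_0}<-R$ we have $\phi(\log S_P)=\phi(\log S_{P_0})$. Elsewhere the two differ by at most $\epsilon R$. Hence $|G_P(\phi)-G_{P_0}(\phi)|\le2/N$, and it suffices to apply the finite case to the net. This completes the proof of Theorem~\ref{th:main}. \qed

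\subsection{Lower bound}

To prove Theorem~\ref{th:lower} we embed the usual sparse construction for aggregation \cite{tsybakov} in our setting. Let $\sigma_1,\dots,\sigma_M$ be the Rademacher functions on $[0,1]$, which are independent random signs under $\nu$. Take $W_a(x,y)=e^{\sigma_a(x)+\sigma_a(y)}$. For every sample, $\log S_a=\sigma_a+c_a$ with a constant $|c_a|\le1$. Set
\[
\epsilon=\tfrac12\sqrt{\log M/N}\le\tfrac12,\qquad k=\lfloor1/\epsilon\rfloor\le\sqrt M,\qquad m=\lfloor\sqrt M\rfloor .
\]
Fix $k$ disjoint blocks of $m$ indices. Draw one index $a_l$ uniformly from each block, independently, and let $f=\prod_{l=1}^k(1+\epsilon\sigma_{a_l})$.

Let $\theta=\operatorname{artanh}\epsilon\le1.1\,\epsilon$. Take $\phi_{a_l}(t)=\theta t$ on $[-2,2]$, continued by constants, and $\phi_a=0$ for all other $a$. Then $q_{\bphi}=f$ and $\|\bphi\|=5k\theta\le6$. Consequently $\mathrm{Reg}_6(\tilde f)=\KL(f\|\tilde f)$.

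The average of $\E\,\KL(f\|\tilde f)$ over our prior is minimized by the posterior mean of $f$. This is the product over blocks of $1+\epsilon\sum_ap_a\sigma_a$, where $p_a$ is the posterior probability that $a$ was drawn. The divergence is a sum over blocks. In block $l$ the mean of $\sigma_{a_l}$ is $\epsilon$ under $f$ and $\epsilon p_{a_l}$ under the estimate. By Pinsker's inequality the block contributes at least $\epsilon^2(1-p_{a_l})^2/2$.

Let $\E_0$ refer to a uniform sample, and let $L_a=\prod_i(1+\epsilon\sigma_a(x_i))$. Then $\E_0L_a^2=(1+\epsilon^2)^N\le M^{1/4}$. Summing over the block, where $\sum_ap_a=1$, and using the Cauchy--Schwarz inequality,
\[
\E p_{a_l}=\frac1m\sum_a\E_0[L_ap_a]\le\frac{M^{1/8}}m\sum_a\sqrt{\E_0p_a}\le\frac{M^{1/8}}{\sqrt m}\le\frac23 .
\]
The Bayes risk is therefore at least $k\epsilon^2/18\ge\epsilon/36$. \qed

\section{Spatial interpolation}\label{app:neg}

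Here we prove Theorem~\ref{th:neg}. Constants $c,C$ may depend on $f$ and $D$, but not on $N$ or $\tau\ge1$. Let $\pi_i$, $q$ and $Z$ correspond to $h=(\tau/N)^{1/D}$. Put $Y_i=\pi_i/f(x_i)$ and $K_h=h^{-D}K(\cdot/h)$. Using $\log y\le y-1$ twice, and the definition of $h^*$,
\begin{equation}\label{eq:reduce}
\frac{\sqrt{\mathrm{EMSE}}}{\min_\Omega f}\ge\frac1N\sum_i\log\frac{\hat f_{\rm MCDE}(x_i)}{f(x_i)}
\ge\frac1N\sum_i\log Y_i+1-Z .
\end{equation}
We will show that, as $\tau\to\infty$,
\begin{align}
\liminf_N\E\log Y_1&\ge-\frac23\,\frac{K(0)|\Omega|}{\tau}-o(1/\tau),\label{eq:lik}\\
\limsup_N\E Z&\le1-\frac{K(0)|\Omega|}{\tau}+o(1/\tau).\label{eq:norm}
\end{align}
For large fixed $\tau$ the mean of the right side of \eqref{eq:reduce} then has a positive lower limit. The theorem follows by Jensen's inequality.

\subsection{Likelihood term}

Condition on $x_1=x$ in the interior of $\Omega$. As $N\to\infty$, the mean of $Y_1$ tends to $1$ and its variance tends to $\int K^2/(\tau f(x))$. Both are bounded uniformly in $x$. Since $\int K^2\le K(0)$,
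\[
\E Y_1\to1,\qquad\lim_N\E(Y_1-1)^2\le K(0)|\Omega|/\tau .
\]
Given $x_1$, the variable $Y_1$ is a sum of independent terms in $[0,C/\tau]$. Bernstein's inequality gives $\limsup_N\Prob(Y_1<0.9)\le e^{-c\tau}$.

Let $d$ be the distance from $x_1$ to its nearest neighbor. Keeping only that neighbor in $\pi_1$ gives $(\log Y_1)_-\le C+\log\tau+d^2/(2h^2)$. Because $\Omega$ is a convex body and $f$ is bounded below on it, $\E d^4\le CN^{-4/D}\le Ch^4$. Thus $\E(\log Y_1)_-^2\le C(1+\log\tau)^2$.

By Taylor's formula, for all $y>0$,
\[
\log y\ge(y-1)-\tfrac23(y-1)^2-(\log y)_-\,\mathbf 1\{y<0.9\}.
\]
Taking expectations, with the Cauchy--Schwarz inequality for the last term, proves \eqref{eq:lik}.

\subsection{Normalization term}

\paragraph{Locality.}
Fix $x\in\Omega$. Cover $\mathbb R^D$ by a fixed finite set of cones with nonempty interior and angular diameter at most $\pi/3$, translated to have apex $x$. Let $B_t$ be the closed ball of radius $r=tN^{-1/D}$ about $x$. Let $E_t$ be the event that each cone contains a sample point at distance in $(0,r/2]$ from $x$. We claim that on $E_t$ the value $q(x)$ is a convex combination of the $\pi_i$ with $x_i\in B_t$, with coefficients determined by the sample points in $B_t$. This is a standard stabilization argument \cite{penrose}.

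For the nearest neighbor the claim is clear. For the Delaunay interpolant, consider a ball with center $z$ and radius $\rho>r/2$ that contains $x$. The cone containing $z$ has a sample point $y$ with $0<|y-x|\le r/2$, and
\[
|y-z|^2\le|z-x|^2+|y-x|^2-|z-x|\,|y-x|<\rho^2 .
\]
So every ball that contains $x$ and has none of these points in its interior lies in $B_t$. Moreover $x$ is in the convex hull of these points, since every open half-space bounded by a hyperplane through $x$ contains one of them. The Delaunay simplex of $\mathcal S\cap B_t$ that contains $x$ thus has its circumscribed ball inside $B_t$. It is therefore a Delaunay simplex of $\mathcal S$, which proves the claim.

\paragraph{Moment bounds.}
Bernstein's inequality gives $\E\max_i\pi_i\le C\log N$. The points within distance $N^{-1/D}\log^2N$ of $\partial\Omega$ hence contribute $o(1)$ to $\E Z$.

For all other $x$, and $1\le t\le\log^2N$, we have $\Prob(E_t^c)\le Ce^{-ct^D}$. On $E_t$,
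\[
q(x)\le Q_t:=\frac1\tau\sum_j\sup_{y\in B_t}K\Big(\frac{y-x_j}h\Big).
\]
This is a sum of independent terms in $[0,K(0)]$ with total mean at most $Ct^D$, so $\E Q_t^4\le Ct^{4D}$. Split according to the first integer $t\le\log^2N$ for which $E_t$ holds, and apply the Cauchy--Schwarz inequality. If there is no such $t$, use $q\le NK(0)$. We obtain
\begin{equation}\label{eq:second}
\E\,q(x)^2\le C .
\end{equation}

\paragraph{The missing point.}
Fix an interior point $x$ and $t\ge1$, and let $n_t$ be the number of sample points in $B_t$. For $x_i\in B_t$, the other points of $B_t$ contribute at most $K(0)(n_t-1)/\tau$ to $\pi_i$. Given the points in $B_t$, the remaining ones are independent with law $\mu(\cdot\mid B_t^c)$. Their expected contribution is at most
\[
\frac1{1-\mu(B_t)}\Big[\sup_{B_t}(K_h*f)-\frac{K(0)}{\tau}\,N\mu(B_t)\big(1-2t^2\tau^{-2/D}\big)\Big],
\]
because $K(v/h)\ge K(0)(1-2r^2/h^2)$ for $|v|\le2r$. Now $\E[(n_t-1)\mathbf 1_{E_t}]\le N\mu(B_t)-\Prob(E_t)$, so the two leading terms in $N\mu(B_t)$ cancel. Since $N\mu(B_t)\le Ct^D$, locality gives
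\[
\limsup_N\E[q(x)\mathbf 1_{E_t}]\le f(x)-\frac{K(0)}\tau\Big(1-Ce^{-ct^D}-Ct^{D+2}\tau^{-2/D}\Big).
\]
By \eqref{eq:second}, $\E[q(x)\mathbf 1_{E_t^c}]\le Ce^{-ct^D}$ for large $N$. Choosing $t=\log^2\tau$, we find
\[
\limsup_N\E\,q(x)\le f(x)-K(0)/\tau+o(1/\tau),
\]
with a remainder independent of $x$. The reverse Fatou lemma, justified by \eqref{eq:second}, gives \eqref{eq:norm}. \qed

\section{Competitors for the applications}\label{app:cor}

We write $[y]_u^v$ for the point of the interval $[u,v]$ nearest to $y$.

\subsection*{Proof of Corollary~\ref{cor:kde}}

Let $q=\Phi(S_a)$ and $\tilde q=[q]_{1/N}^B$. The function $\phi(t)=\log[\Phi(e^t)]_{1/N}^B$ is a transformation with $\|\phi\|\le L+\log NB$. At a fixed point, $\ell(y)=f\log(f/y)-f+y$ is increasing for $y\ge f$ and has derivative at most $1$. Hence $\ell(\tilde q)\le\ell(q)+1/N$. With $Z=\int\tilde q\,d\nu$ and $\log Z\le Z-1$,
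\[
\KL(f\|\tilde q/Z)\le\int\ell(\tilde q)\,d\nu\le\int\ell(q)\,d\nu+1/N\le\KL(f\|q)+1/N .
\]
Now apply \eqref{eq:oracle}. \qed

\subsection*{Proof of Corollary~\ref{cor:tails}}

Choose bandwidths in the family with $h\to0$ and $Nh^D\to\infty$. Devroye's theorem \cite{devroye} states that under these conditions KDE converges in $L^1$ almost surely, for every density. In our notation, $\int|S-f|\,d\nu\to0$.

Use $\phi(t)=[t]_{-r}^r$ with $r$ fixed. By bounded convergence, the divergence of this competitor tends to $\KL(f\|f_r)$, where $f_r\propto\exp[\log f]_{-r}^r$. Its penalty tends to zero, and by the Borel--Cantelli lemma \eqref{eq:oracle} holds for all large $N$. So $\limsup_N\KL(f\|\hat f)\le\KL(f\|f_r)$ almost surely. The right side tends to zero as $r\to\infty$ by dominated convergence, since $\int f|\log f|\,d\nu<\infty$. \qed

\subsection*{Proof of Corollary~\ref{cor:smooth}}

Here and in the next proof we use the identity
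\begin{equation}\label{eq:Delta}
\KL(f\|q_{\bphi})=\log\int e^\Delta d\mu-\int\Delta\,d\mu,\qquad
\Delta=\sum_a\phi_a(\log S_a)-\log f .
\end{equation}
Let $S_t$ be the estimate whose kernel has variance $t$, and let $f_t=\E S_t\in[\min f,\max f]$. Put $r=\lceil s/2\rceil$. Taylor's formula, applied first to $f$ and then to the logarithm, gives uniformly on the torus
\[
\log f_t=\log f+\sum_{i=1}^{r-1}c_it^i+O(t^{s/2}),
\]
with bounded functions $c_i$. Choose $\beta_0,\dots,\beta_{r-1}$ solving the Vandermonde system $\sum_j\beta_j=1$, $\sum_j\beta_j2^{ij}=0$ for $1\le i<r$. To the kernel of variance $2^jt$ assign the transformation $\phi_j(y)=\beta_j[y]_{\log\min f}^{\log\max f}$.

Then $\|\bphi\|$ and $\sup|\Delta|$ are bounded independently of $N$. Since $\mathrm{Var}\,S_t(x)=O(N^{-1}t^{-D/2})$, eq.~\eqref{eq:Delta} gives
\[
\E\,\KL(f\|q_{\bphi})\le\E\int(e^\Delta-1-\Delta)\,d\mu=O\Big(\E\int\Delta^2d\mu\Big)=O\big(t^s+N^{-1}t^{-D/2}\big).
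\]
Take for $t$ a power of two of order $N^{-2/(2s+D)}$ and apply \eqref{eq:oracle}. \qed

\subsection*{Proof of Corollary~\ref{cor:tree}}

If $d_i$ are the degrees in the tree, then $\log f=\sum_{ij}\log f_{ij}-\sum_i(d_i-1)\log f_i$, where the first sum runs over the edges. The absolute values of the coefficients add up to less than $2D$. Replace each marginal by its histogram with $m$ bins per axis, clipped to $[1/B,B]$. This defines a competitor with $\|\bphi\|\le2D(1+2\log B)$.

Put $\gamma=(\log(DN)/N)^{1/4}$ and $m=\lceil1/\gamma\rceil$. By the Lipschitz condition, Bernstein's inequality and a union bound over the bins, with probability at least $1-N^{-2}$ all the clipped histograms are uniformly within $C_B\gamma$ of their targets. On this event $\sup|\Delta|\le C_BD\gamma$. Hoeffding's lemma in \eqref{eq:Delta} gives
\[
\KL(f\|q_{\bphi})\le\tfrac12\sup|\Delta|^2\le C_BD^2\gamma^2 .
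\]
Since $M\le D^2N$, the claim follows from \eqref{eq:oracle}. \qed

\end{document}
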